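# The Price of a Single Buffer Position in Packet Skipping and Network Coding with Poisson Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A router that stores one waiting packet, overwrites it, and skips it near its deadline discards traffic that a larger router could deliver. We determine how much goodput this can cost. Throughout, arrivals are Poisson, packets share one relative deadline, and transmissions are non-preemptive, with i.i.d. durations that are not known in advance. For one flow, we prove that deadlines never increase the relative value of buffer space: the optimal goodput with $K$ waiting positions, divided by the throughput of the deadline-free $M/G/1/(K+1)$ queue, is nonincreasing in $K$. With exponential transmission times, $K$ positions therefore retain $(K+1)/(K+2)$ of the unlimited-buffer optimum, and one overwrite position with the best threshold retains $2/3$. For two flows and exponential transmission times, we prove that joint XOR coding and skipping in one position retains $1/2$ of the unlimited-buffer coded optimum. All these constants are sharp. No coding router that never idles while storing a packet can guarantee more than $1/2$, whatever its buffer size. When such idling is allowed, the worst-case loss with $K$ positions per flow is $(1+o(1))/K$.

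## 1. Introduction

Real-time traffic is often given very small buffers, on the grounds that a packet which waits is likely to be late anyway. Aoun, Beekhuizen, Argyriou, Denteneer and van der Stok [1] analyzed an extreme version of this design. Their router has one waiting position. A new packet overwrites the stored one or is XOR-coded with it, and the stored packet is skipped once its remaining time falls below a threshold. They computed the gains of skipping and coding over a router with the same single position.

We ask for the opposite comparison. How far can this router be from the *best possible* router, which has unlimited memory and may reorder, discard, code and idle as it likes?

Throughput formulas do not settle the question, because a larger buffer does more than keep the server busy. It also offers a choice among packets of different ages, and the best use of that choice depends on the deadline. For exponential service, the elementary comparison with a bufferless router guarantees only $1/2$ of the optimum for one flow and $1/3$ for two coded flows.

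We obtain the exact answers for Poisson traffic with a common deadline. For one flow and any service distribution with finite mean, the ratio between the optimal goodputs of any two buffer sizes is most extreme when there is no deadline (Theorem 1). A buffer sized by the classical loss formula thus keeps its relative guarantee for every deadline, provided it is optimally controlled. For exponential service, the skipping rule of [1] always attains $2/3$ of the optimum.

With two flows and exponential service, the joint rule of [1] has two handicaps: it has little memory, and it never waits for a coding partner. Each can cost a factor of two (Theorem 3). We show that together they still cost at most a factor of two (Theorem 2). We also find how fast the loss vanishes when both are relaxed (Theorem 4).

Section 2 describes the deadlines, Section 3 reviews earlier work, and Section 4 defines the model. Section 5 treats packet skipping, Section 6 the joint rule, and Section 7 routers that wait. Section 8 concludes.

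## 2. Service Model and Deadlines

The $j$-th transmission lasts $S_j$ and cannot be interrupted. The $S_j$ are positive, i.i.d. with mean $1/\mu<\infty$, and independent of the arrivals. The router learns a duration only by observing the transmission.

A packet is useful if its transmission ends within $d$ time units of its arrival. A packet that starts service at age $a$ is therefore worth
$$f(a)=\mathbb P(S\le d-a).$$
For exponential service, $f(a)=(1-e^{-\mu(d-a)})^+$. Theorems 1 and 2 hold for every nonincreasing $f\ge0$ with $0<f(0)<\infty$. They therefore also cover soft deadlines and deadlines to the beginning of service.

## 3. Related Work

The closest work is [1], from which we take the model and the two threshold rules. It does not compare them with larger buffers or optimal policies, and it leaves waiting for a coding partner aside.

Much earlier work concerns the order of service. Doshi and Heffes [2] compared FIFO and LIFO variants under overload. Panwar, Towsley and Wolf [3] proved optimality results for serving the earliest deadline first, and Kallmes, Towsley and Cassandras [4] gave conditions under which LIFO is optimal. We use interchange arguments in that tradition, together with the standard device of handling a ratio objective by charging a price per unit time [5]. Our comparison does not require the optimal order to be known.

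Kessel, Saberi, Shameli and Wajc [6] compared bounded and unbounded inventories in a stationary prophet problem. There one position gives $1/2$ of the online optimum, and $C$ positions cannot guarantee more than $C/(C+1)$. Their items perish at an exponential rate, so ages play no role, and a sale does not occupy a server.

Hsu et al. [7] studied when a relay should wait for a coding partner. They use transmission and holding costs rather than deadlines. We borrow the notion of a seen packet from Sundararajan, Shah and Médard [8] for Remark 2.

## 4. System Model

Packets arrive at an initially empty router as a Poisson process of rate $\lambda$, and $\rho=\lambda/\mu$. A *$K$-policy*, for $0\le K\le\infty$, stores at most $K$ packets besides the one in service. It may discard, reorder, idle and randomize, using the whole past but not the future. The limit $K$ applies to stored packets, not to the controller's records.

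Let $G(t)$ be the expected value earned by transmissions started in $[0,t]$. The *goodput* is $\limsup_t G(t)/t$, and $\gamma_K$ is its supremum over $K$-policies.

The *skipping rule* of [1] has one position, which every arrival overwrites. The stored packet is removed when its age exceeds $\tau$, and is otherwise sent as soon as the server is free. We allow $0\le\tau\le\sup\{a:f(a)>0\}$. The lead-time threshold of [1] is $\theta=d-\tau$.

For a given policy, let $N$ be the number of transmissions started in $[0,t]$. Let $B$ be the busy time in $[0,t]$, and $I$ the number of arrivals in $[0,t]$ that find the server idle. Then
$$\mathbb EI=\lambda(t-\mathbb EB),\qquad 0\le \mathbb EN/\mu-\mathbb EB=o(t).\tag{1}$$
The first identity is the Poisson compensation formula. For the second, Wald's identity bounds the difference by $\mathbb ES_N$ (with $S_0=0$). This is at most $c+\mathbb EN\,\mathbb E(S-c)^+$ for every $c>0$. Also $\mathbb EN=O(t)$, since $N\le\bar N:=\min\{n:S_1+\dots+S_n>t\}$.

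Let $A_j$ be the number of arrivals during transmission $j$, and put
$$X_1=0,\qquad X_{j+1}=\min\{K,(X_j-1)^++A_j\}.\tag{2}$$
This is the departure chain of the ordinary $M/G/1/(K+1)$ queue. Let $Z_K(n)$ count the indices $j\le n$ with $X_j=0$. It is classical that $Z_K(n)/n$ converges almost surely to a constant $r_K$, and that the throughput of this queue is
$$T_K=\Big(\frac1\mu+\frac{r_K}{\lambda}\Big)^{-1},\qquad T_K\uparrow T_\infty=\min\{\lambda,\mu\}.$$
Since $N\le\bar N$, and $\bar N/t$ converges almost surely and is uniformly integrable, every policy satisfies
$$\mathbb EZ_K(N)=r_K\,\mathbb EN+o(t).\tag{3}$$

## 5. Performance Guarantees for Packet Skipping

### 5.1 Goodput Analysis

**Theorem 1.** *For one Poisson flow, with service times and $f$ as in Section 2,*
$$\frac{\gamma_K}{T_K}\ \ge\ \frac{\gamma_L}{T_L}\qquad\text{for all }0\le K\le L\le\infty .$$
*Moreover, $\gamma_1$ equals the supremum over $\tau$ of the goodput of the skipping rule.*

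We first treat a problem in which the service instants are given. Consider a time axis carrying arrivals and *opportunities*. A *$K$-schedule* stores at most $K$ packets and may send one at each opportunity. It is *greedy* if it sends whenever it can and discards only when an arrival causes an overflow, and then only one packet.

All greedy $K$-schedules have the same occupancy. Let $U_K(n)$ be the number of the first $n$ opportunities that they leave unused.

**Lemma 1.** *Every $K$-schedule leaves at least $U_K(n)$ of the first $n$ opportunities unused. Further, let $\varphi\ge0$ be nonincreasing, and let a packet sent at age $a$ earn $\varphi(a)$. From any $L$-schedule, $L\ge K$, one can construct online a $K$-schedule with the following properties.*

1. *The earnings $\Phi$ and $\Phi'$ of the old and new schedules over the first $n$ opportunities satisfy, for all $n$,*
$$\Phi'(n)\ge\Phi(n)-\varphi(0)\,[U_K(n)-U_L(n)].$$
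2. *It sends only packets with $\varphi>0$, and leaves an opportunity unused only when its buffer is empty.*
3. *If $K=1$, it overwrites at every arrival and skips exactly the packets with $\varphi=0$.*

*Proof.* *Step 1: making a schedule greedy.* Given a schedule $\Sigma$, define its *follower*, with the same capacity, as follows. At an opportunity it sends the packet that $\Sigma$ sends, if it holds that packet. Otherwise it sends its oldest packet, if it has any. At an overflow it discards a packet that $\Sigma$ does not hold after that arrival. Such a packet exists because the capacities are equal.

The follower is greedy, and it sends every packet that $\Sigma$ sends, at the same or an earlier opportunity. It therefore earns at least as much as $\Sigma$ and uses at least as many opportunities. This proves the first assertion, and lets us assume that the given $L$-schedule is greedy.

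*Step 2: shrinking the buffer.* Define a greedy $K$-schedule that discards its oldest packet at an overflow. When the large schedule sends its $j$-th youngest packet and the small one holds $k\ge1$ packets, the small one sends its $\min\{j,k\}$-th youngest.

The following invariant holds. The small buffer has no more packets than the large one, and for each $i\le k$ its $i$-th youngest packet is no older than the $i$-th youngest in the large buffer. We check each kind of event.

- An arrival is inserted first in both lists.
- An overflow of the small buffer removes its last entry.
- An overflow of the large buffer leaves $L\ge K$ entries and makes no rank younger.
- At an opportunity with $j\le k$, both lists lose rank $j$.
- At an opportunity with $j>k\ge1$, both lose one entry and their first $k-1$ entries are unchanged.
- At an opportunity with $k=0$, the small buffer stays empty.

Hence, whenever the small schedule sends, the large one also sends and earns no more. There are exactly $U_K(n)-U_L(n)$ opportunities at which only the large schedule sends, and each costs at most $\varphi(0)$.

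*Step 3: skipping.* Take the follower of the small schedule. Before each arrival and opportunity, let it also discard all packets with $\varphi=0$. Every packet that the small schedule sends with positive earnings is still sent no later. This gives properties 1 and 2. For $K=1$, the schedule of Step 2 always keeps the new arrival, so its follower does too. This gives property 3. ∎

*Proof of Theorem 1.* Take an $L$-policy $\pi$ whose goodput exceeds some $g>0$. Let $t\to\infty$ along times with $G(t)\ge gt$. Then $\mathbb EN\ge gt/f(0)$. Put
$$\kappa=g/\lambda,\qquad b=f(0)-\kappa,\qquad \varphi=(f-b)^+.\tag{4}$$
No goodput exceeds $\lambda f(0)$, so $b\ge0$. Also $\varphi(0)=\kappa$. One may think of $\kappa$ as the price of waiting for a fresh packet.

*Removing the idle periods.* Delete all idle periods of $\pi$, together with the packets that arrive in them, and regard each transmission start as an opportunity. What remains is an $L$-schedule. By (2), this input has $U_K=Z_K$ and $U_L=Z_L$.

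Deleting time only reduces ages. A retained packet that is sent at reduced age $a$ therefore earns at most $b+\varphi(a)$ under $\pi$. A deleted packet earns at most $b+\kappa$. Hence $G(t)\le\mathbb E[bN+\Phi(N)+\kappa I]$, and (1) gives
$$\mathbb E[bN+\Phi(N)]\ge g\,\mathbb EB.\tag{5}$$

*Constructing a $K$-policy.* The new policy works in independent rounds. In each round it runs a virtual copy of $\pi$ from the empty state, together with the $K$-schedule of Lemma 1. Virtual idle periods are simulated instantaneously, with privately generated arrivals.

Whenever the copy starts one of its $N$ transmissions, the real router also transmits. If the $K$-schedule sends a packet, the router sends that packet. Otherwise its buffer is empty. It then pauses the copy, waits for the next real arrival, and sends that packet at once without showing it to the copy.

The duration of each real transmission, and the arrivals during it, are fed to the copy. The real buffer is managed by the $K$-schedule. The round ends when the server is free and the simulation shows that no further transmission starts by virtual time $t$. The buffer is then emptied.

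The copy has the same law as $\pi$. Real packets are stored only during transmissions, so their real ages equal their ages in the schedule.

*Evaluating the policy.* Let $R$ be the number of waits in a round. Lemma 1 gives
$$\Delta:=\mathbb E[R-Z_K(N)]/\lambda\ge0 .$$
By property 2, the round earns exactly $bN+\Phi'(N)+\kappa R$. By property 1 and (5), its mean earnings are at least $g(\mathbb EB+\mathbb EZ_L(N)/\lambda+\Delta)$. Its mean length is $\mathbb EN/\mu+\mathbb ER/\lambda$. By the renewal-reward theorem, the goodput is at least
$$g\,\frac{\mathbb EB+\mathbb EZ_L(N)/\lambda+\Delta}{\mathbb EN/\mu+\mathbb EZ_K(N)/\lambda+\Delta}.$$
The fraction is at most one, so deleting $\Delta$ from both places cannot increase it. By (1) and (3), the resulting fraction tends to $T_K/T_L$. Thus $\gamma_K\ge gT_K/T_L$, and we let $g\uparrow\gamma_L$.

*The case $K=1$.* By property 3, the constructed policy is the skipping rule with $\tau=\sup\{a:f(a)>b\}$, apart from one emptying per round. This $\tau$ does not depend on $t$.

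Under the skipping rule, the value of transmission $j+1$, and whether a wait precedes it, depend only on transmission $j$ and the arrivals during it. By Wald's identity, a round has mean earnings $w\,\mathbb EN+O(1)$ and mean length $\ell\,\mathbb EN+O(1)$, where $w/\ell$ is the goodput of the skipping rule. Hence $w/\ell\ge gT_1/T_L$. Taking $L=1$ and $g\uparrow\gamma_1$ proves the last assertion. ∎

**Corollary 1.** *For firm deadlines and $K\le L$, the infimum of $\gamma_K/\gamma_L$ over all $d$ with $f(0)>0$ equals $T_K/T_L$. For exponential service and $y=\max\{\rho,1/\rho\}$,*
$$\inf_d\frac{\gamma_K}{\gamma_\infty}=1-\frac1{1+y+\dots+y^{K+1}}\ \ge\ \frac{K+1}{K+2},$$
*with equality at $\rho=1$.*

*Proof.* A $0$-policy must wait for an arrival before each transmission, so $\gamma_0\le T_0$. Theorem 1 then gives $\gamma_K\le T_K$ for all $K$.

For finite $K$, FIFO service has an almost surely finite stationary sojourn time, so $\gamma_K\to T_K$ as $d\to\infty$. Since $T_K\uparrow T_\infty$, the same holds for $K=\infty$. The bound of Theorem 1 is therefore attained in the limit. For exponential service, substitute $r_K=1/(1+\rho+\dots+\rho^K)$. ∎

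**Remark 1.** For general service, $r_1=\mathbb Ee^{-\lambda S}$. The exact guarantee of the best skipping rule is therefore $\max\{1,\rho\}/(\rho+\mathbb Ee^{-\lambda S})$. It always exceeds $1/2$. Its minimum over $\rho$ is $2/3$ for exponential service and $e/(e+1)$ for constant service.

### 5.2 Numerical Values

Table 1 evaluates Corollary 1. At the loads $\rho=4$ and $\rho=8$, where the table of [1] reports its largest skipping gains, no buffer and no policy can improve on the best skipping rule by more than $5\%$ and $1.4\%$, respectively.

| | $\rho=1$ | $\rho=2$ or $1/2$ | $\rho=4$ or $1/4$ | $\rho=8$ or $1/8$ |
|---|---|---|---|---|
| $K=1$ | 1/3 | 1/7 | 1/21 | 1/73 |
| $K=2$ | 1/4 | 1/15 | 1/85 | 1/585 |
| $K=3$ | 1/5 | 1/31 | 1/341 | 1/4681 |

*Table 1: The worst-case fraction of $\gamma_\infty$ lost, over all deadlines, for exponential service.*

## 6. Performance Guarantees for Joint Coding and Skipping

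From now on, service is exponential and time is scaled so that $\mu=1$. Two independent Poisson flows have rates $\lambda_1,\lambda_2>0$ and share the function $f$. A transmission carries one packet, or the XOR of one packet from each flow. Each packet earns $f$ of its own age.

Let $\Gamma_K$ be the optimal goodput with $K$ positions per flow, with idling allowed. Write
$$\lambda=\lambda_1+\lambda_2,\quad s=1+\lambda,\quad h=\lambda_1\lambda_2,\quad m_i=\min\{\lambda_i,1\},\quad M=m_1+m_2 .$$
Flow $i$ is delivered at rate at most $m_i$, so $\Gamma_\infty\le Mf(0)$.

The *joint rule* of [1] uses one position in total. An arrival is coded with the stored packet if that packet is uncoded and belongs to the other flow. Otherwise it overwrites the position. The content is removed when its youngest component becomes older than $\tau$, and is otherwise sent as soon as the server is free. We denote its goodput by $J(\tau)$, with $\tau$ in the same range as before.

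**Remark 2.** General linear combinations of whole packets would not raise $\Gamma_\infty$. Suppose each receiver knows the other flow. By [8, Theorem 2], each combination makes it *see* at most one new packet, and a packet is decoded no earlier than it is seen. The newly seen packets have already arrived and are determined when the transmission starts. Sending their XOR instead does at least as well.

### 6.1 Goodput Analysis

**Theorem 2.** *For two Poisson flows, exponential service and any common $f$ as in Section 2,*
$$\sup_\tau J(\tau)\ \ge\ \tfrac12\,\Gamma_\infty .$$

*Proof.* Let $g=\sup_\tau J(\tau)$, so that $0<g\le\lambda f(0)$. Define $\kappa,b,\varphi$ by (4). If $g\ge Mf(0)/2$, there is nothing to prove. We may therefore assume
$$f(0)/\kappa\ge2\lambda/M.\tag{6}$$
Let
$$u_1=\int_0^\infty se^{-sa}\varphi(a)\,da,\qquad u_2=\int_0^\infty s^2ae^{-sa}\varphi(a)\,da .$$
These are the means of $\varphi$ at one $\mathrm{Exp}(s)$ variable and at the sum of two, so $u_1\ge u_2\ge0$. We bound $g$ from below and $\Gamma_\infty$ from above in terms of $u_1$ and $u_2$.

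**The joint rule.** Put $z=\int_0^\tau e^{-sa}da\le1/s$. Every transmission starts with an empty buffer. Let $n_i$ be the mean number of flow-$i$ arrivals during a transmission that are stored uncoded. An arrival is coded exactly when it directly follows, within time $\tau$, such an arrival of the other flow. Hence
$$n_1=\lambda_1(1-zn_2),\qquad n_2=\lambda_2(1-zn_1),$$
and so
$$c(z):=\lambda_2n_1+\lambda_1n_2=\frac{h(2-\lambda z)}{1-hz^2}.$$

When the transmission ends, the youngest stored packet has age $a\le\tau$ with density $\lambda e^{-sa}$. The buffer holds a coded pair of ages $a$ and $a+a'$ with density $c(z)e^{-s(a+a')}$ on $[0,\tau]^2$. It is empty with probability $q=1-\lambda z$. The renewal-reward theorem gives
$$J(\tau)=\frac{qf(0)+\lambda\int_0^\tau e^{-sa}f(a)\,da+c(z)\int_0^\tau\!\!\int_0^\tau e^{-s(a+a')}f(a+a')\,da\,da'}{1+q/\lambda}.\tag{7}$$

The derivative $c'(z)$ has the sign of $-\lambda+4hz-\lambda hz^2$. Since $2\sqrt h\le\lambda$, this is at most $-\lambda(1-\sqrt h\,z)^2$. Thus $c(z)\ge c(1/s)=s^2p$, where
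$$p=\frac{h(s+1)}{s(s^2-h)}.$$

Now choose $\tau=\sup\{a:f(a)>b\}$. For $a<\tau$ we have $f=b+\varphi\ge(f(0)/\kappa)\varphi$, because $\varphi\le\kappa$ and $b\ge0$. For $a>\tau$ we have $\varphi=0$.

The inequality $J(\tau)\le g$ says that the numerator of (7), minus $\kappa q$, is at most $g$. Keeping only the region $a+a'\le\tau$ of the double integral and using (6), we obtain
$$g\ \ge\ b+\frac\lambda s\,u_1+\frac{2\lambda p}{M}\,u_2 .\tag{8}$$

**An arbitrary policy.** Since $f\le b+\varphi$, the first $N$ transmissions earn at most $2bN$ plus the sum of $\varphi$ over the packets they carry. Packets that arrived at an idle server contribute at most $\kappa I$ to this sum.

We claim that the other packets of flow $i$ contribute at most $m_i\,\mathbb E\varphi(Y_i)\,\mathbb EN$ in expectation, where $Y_i\sim\mathrm{Exp}(1+\lambda_i)$. There are two cases.

*Case 1: $\lambda_i\le1$.* Charge each packet to the transmission during which it arrived. It waits at least until that transmission ends. The mean charge per transmission is therefore at most
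$$\lambda_i\int_0^\infty e^{-a}\varphi(a)\,da\le\lambda_i\,\mathbb E\varphi(Y_i).$$

*Case 2: $\lambda_i>1$.* Charge the packet carried by transmission $j+1$ to transmission $j$. Its age is at least the time from the last flow-$i$ arrival during transmission $j$ to the end of that transmission, or at least $S_j$ if there was no such arrival. This lower bound exceeds $a$ with probability $e^{-a}e^{-\lambda_ia}$, so it is distributed as $Y_i$.

In both cases the bound on the charge to transmission $j$ is independent of the event $\{j\le N\}$. Summing over $j$ proves the claim. With $V=2b+\sum_im_i\mathbb E\varphi(Y_i)$, equation (1) now gives
$$G(t)\le g(t-\mathbb EB)+V\,\mathbb EB+o(t).$$
Hence $\Gamma_\infty\le\max\{g,V\}$.

The variable $Y_i$ is a geometric sum of independent $\mathrm{Exp}(s)$ variables, and the sum has a single term with probability $(1+\lambda_i)/s$. Therefore
$$\mathbb E\varphi(Y_i)\le u_2+\frac{1+\lambda_i}{s}(u_1-u_2).$$
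Since $m_i(1+\lambda_i)\le2\lambda_i$, it follows that
$$V\le2b+\frac{2\lambda}{s}\,u_1+\Big(M-\frac{2\lambda}{s}\Big)u_2 .\tag{9}$$

**Comparison.** By (8) and (9), we have $V\le2g$ provided that $M-2\lambda/s\le4\lambda p/M$. As $\lambda(s+1)=s^2-1$, this condition reads
$$M(Ms-2\lambda)\le\frac{4h(s^2-1)}{s^2-h}.\tag{10}$$
Since $M\le2$ and $M\le\lambda$, we have $Ms-2\lambda=M-(2-M)\lambda\le M(M-1)$. The left side of (10) is thus at most $M^2(M-1)$, which settles the case $M\le1$.

If $M>1$, then $h\ge m_1m_2\ge M-1$. The right side of (10) increases with $h$. At $h=M-1\le1$ it is nondecreasing in $s$, and $s\ge M+1$. It is therefore at least
$$\frac{4(M-1)M(M+2)}{M^2+M+2}.$$
This is at least $M^2(M-1)$, because
$$4(M+2)-M(M^2+M+2)=(2-M)(M^2+3M+4)\ge0 .$$
So (10) holds, and $\Gamma_\infty\le2g$. ∎

### 6.2 Worst Cases

Call a policy *opportunistic* if its server is never idle while a packet is stored. It may still discard packets. The joint rule is opportunistic.

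**Theorem 3.** *Consider firm deadlines and exponential service of rate one.*

*(a) If $\lambda_1=\lambda_2=1$ and $d\to\infty$, then $\sup_\tau J(\tau)/\Gamma_\infty\to1/2$.*

*(b) If $\lambda_1=\lambda_2=n$, $d=n^{-3/2}$ and $n\to\infty$, then every opportunistic policy, even with an unlimited buffer, has goodput at most $(1/2+o(1))\Gamma_\infty$.*

*Proof.* (a) We first give a lower bound for arbitrary rates. Let a router keep $k$ FIFO positions per flow and transmit back to back, replacing an empty transmission by an $\mathrm{Exp}(1)$ pause. Each buffer is then an $M/M/1/k$ queue, which accepts packets at rate at least $m_ik/(k+1)$. An accepted packet is delivered within $k+1$ exponential periods. Hence
$$\Gamma_\infty\ge\Gamma_k\ge M\,\frac{k}{k+1}\,\mathbb P(S_1+\dots+S_{k+1}\le d).\tag{11}$$

For $\lambda_1=\lambda_2=1$, this gives $\Gamma_\infty\to2$ as $d\to\infty$. In (7) we have $z\le1/3$ and $q\ge1/3$. The numerator is at most $1+c(z)z^2=1+2z^2/(1+z)\le7/6$, and the denominator is at least $7/6$. So $J\le1$, and Theorem 2 gives the limit.

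(b) Under an opportunistic policy, a transmission that follows an idle period carries one packet. A transmission that directly follows another earns nothing, unless the earlier one was shorter than $d$ or had an arrival in its last $d$ time units. That event has probability $1-e^{-sd}\le sd\to0$. The goodput is therefore at most $(1+o(1))f(0)$.

Now let $\delta=n^{-7/4}$, and consider a router that empties its buffer after each transmission. It then waits until two consecutive arrivals belong to different flows and are at most $\delta$ apart, and sends their XOR. By Wald's identity, the mean wait is
$$\frac1{2n}\Big(1+\frac{2}{1-e^{-2n\delta}}\Big)\to0 .$$
Each transmission earns at least $f(0)+f(\delta)$, which is $(2-o(1))f(0)$ because $\delta/d\to0$. Thus $\Gamma_\infty\ge(2-o(1))f(0)$. ∎

The one-position rule of [1], with its best threshold, therefore has the best worst-case guarantee of all opportunistic routers.

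## 7. Waiting for a Coding Partner

Theorem 3(b) shows that memory alone cannot improve the guarantee. Memory combined with waiting does, at a rate independent of the deadline.

**Theorem 4.** *For two Poisson flows with a common firm deadline and exponential service, as $K\to\infty$,*
$$\inf_{\lambda_1,\lambda_2,d}\ \frac{\Gamma_K}{\Gamma_\infty}=1-\frac{1+o(1)}{K}.$$

*Proof.* Restricted to one flow, a coding policy is a $K$-policy, since the other flow can be simulated privately. For $\lambda_1=\lambda_2=1$, this gives $\Gamma_K\le2T_K=2(K+1)/(K+2)$. By (11), $\Gamma_\infty\to2$ as $d\to\infty$. The infimum is therefore at most $1-1/(K+2)$.

For the converse, put $D=K-K^{2/3}$. All estimates below are uniform in $\lambda_1$, $\lambda_2$ and $d$.

*Case 1: $d\ge D$.* Use (11) with $k=\lfloor K-2K^{2/3}\rfloor$. By a Chernoff bound, the probability in (11) is $1-o(1/K)$. Since $\Gamma_K\ge\Gamma_k$ and $\Gamma_\infty\le M$, the result follows.

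*Case 2: $d<D$.* Run any unlimited-buffer policy $\pi$ virtually on the real arrivals, and start transmissions exactly when it does. Replace an empty transmission by an $\mathrm{Exp}(1)$ pause. Call flow $i$ *light* if $\lambda_i\le\min\{2,D/d\}$.

For a light flow, store each packet until $\pi$ sends it or it expires, and send it when $\pi$ does. Reject arrivals to a full buffer. A rejection requires $K$ arrivals of that flow in the preceding $d$ time units. Their number is Poisson with mean at most $D$, so this has probability $o(1/K)$. Since $\lambda_i\le2m_i$, the goodput lost is at most $m_if(0)\,o(1/K)$.

A flow that is not light has $\lambda_i>1$, so $m_i=1$. Apply Lemma 1 to it in real time, with $\varphi=f$ and the transmission starts of $\pi$ as opportunities. An arrival that coincides with an opportunity is processed first. The loss is at most $f(0)U_K(N)$. Ignoring the arrivals in idle periods can only increase $U_K$, so $U_K(N)\le Z_K(N)$, where $Z_K$ refers to rate $\lambda_i$. By (1) and (3), the goodput lost is at most
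$$\frac{f(0)}{1+\lambda_i+\dots+\lambda_i^K}.$$

If $d>K/4$, the total loss is at most $M(1+o(1))/K$. Moreover, (11) with $k=\lfloor K/8\rfloor$ gives $\Gamma_\infty\ge(1-o(1))M$.

If $d\le K/4$ and $K$ is large, a flow that is not light has $\lambda_i>2$. The total loss is then at most $Mf(0)\,o(1/K)$, whereas
$$\Gamma_\infty\ge J(0)=f(0)\frac{\lambda}{1+\lambda}\ge\frac{Mf(0)}3 .$$

In both situations the relative loss is at most $(1+o(1))/K$. ∎

## 8. Conclusions

For one Poisson flow with i.i.d. service times that are not known in advance, no nonincreasing value of age makes buffer space relatively more useful than it is without deadlines. For exponential service and a common deadline, the one-position router of [1], with its best threshold, has the sharp guarantees $2/3$ without coding and $1/2$ with two coded flows. The second guarantee can be improved only by a router that sometimes idles while holding a packet.

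Two questions remain. The policies constructed for $K\ge2$ simulate a larger router, and it would be useful to have simple rules with the same guarantees. We have also not determined the best guarantee of a one-position coding router that is allowed to wait.

## References

[1] M. Aoun, P. Beekhuizen, A. Argyriou, D. Denteneer, P. van der Stok, Packet skipping and network coding for delay-sensitive network communication, arXiv:1201.1427, 2012.

[2] B. T. Doshi, H. Heffes, Overload performance of several processor queueing disciplines for the M/M/1 queue, IEEE Transactions on Communications 34 (6) (1986) 538–546.

[3] S. Panwar, D. Towsley, J. Wolf, Optimal scheduling policies for a class of queues with customer deadlines to the beginning of service, Journal of the ACM 35 (4) (1988) 832–844.

[4] M. H. Kallmes, D. Towsley, C. G. Cassandras, Optimality of the last-in-first-out (LIFO) service discipline in queueing systems with real-time constraints, in: IEEE Conference on Decision and Control, 1989.

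[5] W. Dinkelbach, On nonlinear fractional programming, Management Science 13 (7) (1967) 492–498.

[6] K. Kessel, A. Saberi, A. Shameli, D. Wajc, The stationary prophet inequality problem, arXiv:2107.10516, 2021.

[7] Y.-P. Hsu, N. Abedini, N. Gautam, A. Sprintson, S. Shakkottai, Opportunities for network coding: To wait or not to wait, arXiv:1105.4143, 2011.

[8] J. K. Sundararajan, D. Shah, M. Médard, ARQ for network coding, arXiv:0802.1754, 2008.
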